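# Approximate frequent set counting: a PCP-free proof of conditional hardness

Claude

*Autonomous unpublished manuscript*

**Abstract** Boley and Grosskreutz showed that, for some δ > 0, the logarithm of the number of frequent sets over $n$ items cannot be approximated within $n^\delta$ in randomized polynomial time, unless NP has randomized subexponential algorithms. Their proof rests on Khot's quasi-random PCP. We give a self-contained proof that starts from the NP-completeness of exact maximum cut and uses only linear algebra, Parseval's identity and elementary probability. It yields δ = 1/20 under the weaker assumption that NP does not have randomized quasi-polynomial algorithms.

**Keywords** Frequent itemsets · Approximate counting · Hardness of approximation · Minimum union

## 1 Introduction

The output of a frequent set miner can be exponentially larger than its input, so one would like to estimate its size before mining starts. This leads to the following task, studied by Boley and Grosskreutz [5].

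**Problem 1** (#-FREQUENT SETS) For a dataset $\mathcal D$ and a threshold $f$, determine how many itemsets lie in at least $f$ transactions of $\mathcal D$.

Their main theorem [5, Theorem 3] assumes that for some $\varepsilon>0$ some problem in NP has no randomized algorithm with running time $2^{N^\varepsilon}$ on inputs of size $N$. It concludes that, for some $\delta>0$, no randomized polynomial time algorithm approximates the logarithm of this count within $n^\delta$, where $n$ is the number of items. The argument passes through the maximum frequent set problem [4] to Khot's theorem on bipartite clique [10], which carries almost all of the difficulty.

In this paper we prove the theorem directly, using no earlier inapproximability result. Section 2 explains the idea and its origins, and Sect. 3 fixes notation. Section 4 derives the theorem from the existence of one set system. After two algebraic lemmas (Sect. 5), we construct that system in Sect. 6. Section 7 concludes.

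## 2 Motivation

### 2.1 Cuts and small unions

After complementation, finding $f$ transactions with a large intersection means finding a small set $S$ that contains $f$ members of a given family. We want $S$ to encode a cut of a graph. The obvious encoding has one element for each vertex and side. It fails because $S$ can take both sides at some vertices and neither side at others.

We therefore spread the cut over the whole ground set by means of a polynomial, and read each vertex along a random curve. Almost every curve sees the true density of $S$. If $S$ is at most $3/2$ times its intended size, only one Fourier coefficient on the curve matters, up to scaling, and that coefficient cannot favor both sides. The errors are far smaller than the weight of one edge, so we can reduce from an exact problem. Each vertex is decoded separately, so we never have to show that $S$ resembles a global polynomial.

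### 2.2 Related work and objections

The closest work is Khot's [10]. It starts from the inapproximability of the minimum distance of a code and builds a probabilistically checkable proof (PCP) with an outer verifier, a low-degree test and an inner verifier. From it we borrow the idea of querying Hadamard-encoded values of a polynomial at random points of a curve, subject to a linear relation, and of analyzing the queries by Fourier expansion.

Xavier [15] obtained polynomial hardness for maximum subset intersection under Khot's assumption. Khot and Saket [11] proved strong gaps for small unions under a deterministic subexponential assumption. Hair and Sahai [9] adapted the PCPs of [10,11] to obtain a faster, but still not quasi-polynomial, reduction. Lin [12] creates an intersection gap without PCPs, but its exponent tends to zero as the threshold grows. Recent preprints [6,14] derive NP-hardness of approximation for minimum bisection and densest subgraph from [13]. We know of no short route from these results to the present theorem.

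Several other ingredients are also known:

- Decoding along quadratic curves is due to Gemmell and Sudan [8].
- The weight gap between matrices of rank one and of higher rank was used for hardness by Austrin and Khot [1], and without PCPs by Bhattiprolu et al. [3].
- Bounding the number of large Fourier coefficients by Parseval's identity is standard in list decoding.
- Our random items are a one-sided form of the randomized products of Berman and Schnitger [2].

What we add is a combination of these tools that needs no PCP theorem, low-degree test or initial gap.

One may object that the proof printed in [5] is shorter than ours. It is shorter only because it quotes [4,10]. Sections 4–6 replace that whole chain.

## 3 Preliminaries

### 3.1 Frequent sets and approximation

A *dataset* $\mathcal D$ over $n$ items is a multiset of sets of items, called transactions. The family of itemsets contained in at least $f$ transactions is $\mathcal F(\mathcal D,f)$, or $\mathcal F$ for short. A *BP-algorithm* is a randomized algorithm that is correct with probability at least $3/4$. It approximates a quantity $y$ *within* $\alpha$ if correctness means an output in $[y/\alpha,\alpha y]$.

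Logarithms are binary. The *density* of $S\subseteq\Omega$ is $|S|/|\Omega|$. Random choices are uniform and independent unless stated otherwise.

We quote one complexity result [7]: given an unweighted graph and an integer $r$, it is NP-complete to decide whether some cut has at least $r$ edges.

### 3.2 Finite fields and characters

On the field with $2^k$ elements, the trace $\operatorname{Tr}(y)=\sum_{j=0}^{k-1}y^{2^j}$ is an $\mathbb F_2$-linear map onto $\mathbb F_2$ with $\operatorname{Tr}(y^2)=\operatorname{Tr}(y)$. Every $\mathbb F_2$-linear form on this field is $y\mapsto\operatorname{Tr}(\theta y)$ for some $\theta$.

Let $L$ be a finite field of characteristic 2 with a nontrivial additive character $\psi:L\to\{\pm1\}$. Let $V$ be a finite $L$-vector space with dual $V^*$. Then $\sum_{\alpha\in V^*}\psi(\alpha(v))$ equals $|V|$ for $v=0$ and vanishes otherwise. For $A\subseteq V$, Parseval's identity reads
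$$\sum_{\alpha\in V^*}\mathbb E_v[\mathbf 1_A(v)\psi(\alpha(v))]^2=|A|/|V|.$$

## 4 Problem complexity

**Theorem 2** *Suppose a polynomial time BP-algorithm approximates $\log|\mathcal F(\mathcal D,f)|$ within $n^{1/20}$ for datasets over $n$ items. Then every problem in NP has a BP-algorithm with running time $2^{O(\log^{12}N)}$ on inputs of size $N$.*

For every $\varepsilon>0$ this time is eventually below $2^{N^\varepsilon}$. Hence Theorem 3 of [5] follows, with $\delta=1/20$.

The proof uses the following set system, which does not depend on the edges of the input graph. It is constructed in Sects. 5 and 6.

**Proposition 3** *For large $m$ one can compute in time $2^{O(m^{12})}$ a set $\Omega$, an integer $p$ with $2^m\le p\le|\Omega|$, a rational $Z>0$, and multisets $\mathcal H_{z,b}$ of subsets of $\Omega$, for $z\in\{0,1\}^m$ and $b\in\{0,1\}$, such that*
$$R_{z,b}(S)=|\{X\in\mathcal H_{z,b}:X\subseteq S\}|/Z$$
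*has the following properties, with an error $\varepsilon_m=o(4^{-m})$ depending only on $m$.*

*(a) For every $a:\{0,1\}^m\to\{0,1\}$ there is a set $S$ of density $1/p$ such that, for all $z$ and $b$,*
$$R_{z,b}(S)\ge(3+\mathbf 1[a(z)=b])/5-\varepsilon_m .$$

*(b) For every $S$ of density at most $1.5/p$ and every $z$ there is a random, possibly biased, bit $a_z$ such that, for both $b$,*
$$R_{z,b}(S)\le(3+\mathbb P[a_z=b])/5+\varepsilon_m .$$

*Proof of Theorem 2* Take a maximum cut instance of size $N$ with $e$ edges and target $r$. Identify its vertices with points of $\{0,1\}^m$, where $m=O(\log N)$ is large.

*From cuts to unions.* Orient the edges arbitrarily. Let $\mathcal H$ be the multiset of all $X\cup X'$, where $(z,z')$ is an edge, $b\in\{0,1\}$, $X\in\mathcal H_{z,b}$ and $X'\in\mathcal H_{z',1-b}$. The number of members of $\mathcal H$ inside $S$ is
$$Z^2\sum_{(z,z')}\sum_b R_{z,b}(S)\,R_{z',1-b}(S).$$
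For independent bits $a_z,a_{z'}$ we have
$$\sum_b\frac{3+\mathbb P[a_z=b]}5\cdot\frac{3+\mathbb P[a_{z'}=1-b]}5=\frac{24+\mathbb P[a_z\ne a_{z'}]}{25}.$$
Put $f=\lceil Z^2(24e+r-\frac12)/25\rceil$, and note that $e\,\varepsilon_m=o(1)$.

In a yes-instance, (a) gives a set of density $1/p$ that contains at least $f$ members of $\mathcal H$. In a no-instance, let $S$ have density at most $1.5/p$ and draw the bits of (b) independently. They cut at most $r-1$ edges, so $S$ contains at most $Z^2(24e+r-1+o(1))/25<f$ members. Thus:

- in a yes-instance, some $f$ members of $\mathcal H$ have a union of density at most $1/p$;
- in a no-instance, any $f$ members have a union of density above $1.5/p$.

If $f>|\mathcal H|$, we answer "no" at once.

*From unions to frequent sets.* Let $M=|\Omega|+|\mathcal H|$, $\ell=10\lceil\log M\rceil$ and $n=4^\ell\ge M^{20}$. Give each of $n$ items a random sequence of $p\ell$ elements of $\Omega$. For each $X\in\mathcal H$, form the transaction of all items whose sequence avoids $X$. An itemset is then frequent exactly if all its items avoid the union of some $f$ members of $\mathcal H$.

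In a yes-instance, an item avoids the small union with probability at least $(1-1/p)^{p\ell}\ge3^{-\ell}$. By Chebyshev's inequality, with probability $1-o(1)$ at least $\frac12(4/3)^\ell\ge n^{1/5}$ items do so. Every set of these items is frequent, so $\log|\mathcal F|\ge n^{1/5}$.

In a no-instance, an item avoids a fixed set of density above $1.5/p$ with probability at most $\exp(-1.5\ell)\le1/n$. The probability that some such set is avoided by $M$ items is at most
$$2^M\binom nM n^{-M}\le 2^M/M!=o(1).$$
Outside this event all frequent sets have fewer than $M$ items, so $\log|\mathcal F|\le M\log n<n^{1/10}$.

Comparing the approximation with $n^{3/20}$ therefore decides the instance with probability at least $3/4-o(1)$. A majority vote over constantly many runs raises this to $3/4$. The total time is $2^{O(m^{12})}$. □

## 5 Quadratic functions

From now on $m$ is large and
$$s=(2m+1)^2,\qquad t=8s,\qquad p=2^t,\qquad q=p^{3t}=2^k .$$
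Let $K$ and $L$ be the fields with $q$ and $p$ elements. Call $u:K\to\mathbb F_2$ *affine* if it is an $\mathbb F_2$-linear form plus a constant. Let $Q$ be the $L$-space of functions $K\to L$ spanned by the products $uv$ of two affine functions. It contains all affine functions and has dimension at most $(k+1)^2$.

Let $\Lambda$ be the set of polynomials $h\in K[Y]$ of degree at most $2m$. For $c\in Q$ and $\tau\in K$, define a function $c[\tau]:\Lambda\to L$ by
$$c[\tau](h)=c(h(\tau)).$$
Put $Q[\tau]=\{c[\tau]:c\in Q\}$ and $W=\sum_{\tau\in K}Q[\tau]$. A functional $g\in W^*$ has *restrictions* $g_\tau\in Q^*$, given by $g_\tau(c)=g(c[\tau])$. Evaluation at $h\in\Lambda$ is a nonzero functional $\mathrm{ev}_h\in W^*$.

### 5.1 Interpolation

Call $(\tau_1,\dots,\tau_s)\in K^s$ *spanning* if $Q[\tau_1]+\dots+Q[\tau_s]=W$. In that case every $g\in W^*$ is determined by $g_{\tau_1},\dots,g_{\tau_s}$.

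**Lemma 4** *A random $s$-tuple is spanning with probability at least $1-p^{-t}$. Moreover, $\mathbb P_\tau[g_\tau=0]\le p^{-8}$ for every nonzero $g\in W^*$.*

*Proof* We first show that $Q$ is spanned by $1$ and the functions
$$y\mapsto\operatorname{Tr}(\theta y^{1+2^j}),\qquad\theta\in K,\quad 0\le j\le k/2 .$$
These lie in $Q$, being diagonals of $\mathbb F_2$-bilinear forms, and $j=0$ gives all linear forms. Furthermore,
$$\operatorname{Tr}(\theta y)\operatorname{Tr}(\eta y)=\sum_{j=0}^{k-1}\operatorname{Tr}(\theta\eta^{2^j}y^{1+2^j}).$$
In a term with $j>k/2$, raising the argument of the trace to the power $2^{k-j}$ replaces $j$ by $k-j$. This proves the claim.

Fix $j\le k/2$. For all $h\in\Lambda$, the polynomial $h^{1+2^j}$ lies in the $K$-span $V_j$ of the monomials $Y^{i+i'2^j}$ with $0\le i,i'\le2m$. This space has dimension at most $s$, and its members have degree at most $4m\sqrt q$.

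Draw $\tau_1,\dots,\tau_s$ in turn, and consider the subspace of $V_j$ vanishing at the points drawn so far. While it is nonzero, fix a nonzero member. The next point lowers the dimension unless it is a root of that member, which has probability at most $4m/\sqrt q$. So, except with probability at most
$$(k/2+1)\,s\cdot4m/\sqrt q\le p^{-t},$$
the evaluations at $\tau_1,\dots,\tau_s$ span $V_j^*$ for every $j\le k/2$.

In that case, for each $\tau$ and $j$ there are $\kappa_i\in K$ with $h(\tau)^{1+2^j}=\sum_i\kappa_i\,h(\tau_i)^{1+2^j}$ for all $h\in\Lambda$. Multiplying by $\theta$ and taking traces gives $Q[\tau]\subseteq\sum_iQ[\tau_i]$, so the tuple is spanning.

Finally, a nonzero $g$ cannot restrict to zero at all points of a spanning tuple. Hence $\mathbb P_\tau[g_\tau=0]^s\le p^{-t}=p^{-8s}$. □

### 5.2 Reading a bit

For $b\in\{0,1\}$ define a random element $\nu_b\in W$. With probability $4/5$ it is $(uv)[\tau]$, for random affine $u,v$ and random $\tau\in K$. With probability $1/5$ it is $(\operatorname{Tr}+b)[0]$. Put $w_b(g)=\mathbb P[g(\nu_b)=0]$. A product of two random bits vanishes with probability $3/4$, so
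$$w_b(\mathrm{ev}_h)=(3+\mathbf 1[\operatorname{Tr}h(0)=b])/5. \tag{1}$$
No nonzero functional does noticeably better than a mixture of evaluations.

**Lemma 5** *For every nonzero $g\in W^*$ there is a random, possibly biased, bit $a$ with $w_b(g)\le(3+\mathbb P[a=b])/5+p^{-8}$ for both $b$.*

*Proof* By Lemma 4, the points $\tau$ with $g_\tau=0$ contribute at most $p^{-8}$. Fix any other $\tau$. Choose an $\mathbb F_2$-linear map $\pi:L\to\mathbb F_2$ for which the symmetric bilinear form $B(u,v)=\pi(g_\tau(uv))$ is nonzero. If $B$ has rank $d$, then
$$\mathbb P_{u,v}[g_\tau(uv)=0]\le\mathbb P_{u,v}[B(u,v)=0]=\tfrac12+2^{-d-1}\le\tfrac34 .$$

If $g(1)\ne0$, then $g((\operatorname{Tr}+b)[0])$ vanishes for at most one $b$. Let $a$ be this value, or $0$ if there is none. The bound follows.

If $g(1)=0$, then $d\ge2$. Otherwise $B(u,v)=\beta(u)\beta(v)$ for a nonzero linear form $\beta$. Since $u^2=u$, we get $\beta(u)=B(u,u)=B(u,1)=\beta(u)\beta(1)$ for all $u$. Thus $B(1,1)=\beta(1)=1$, contradicting $g(1)=0$. Therefore
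$$w_b(g)\le\tfrac45\cdot\tfrac58+\tfrac15+p^{-8}=\tfrac7{10}+p^{-8},$$
and a fair bit $a$ works. □

## 6 The set system

We now prove Proposition 3, with $\varepsilon_m=O(0.9^t)$.

### 6.1 Sampling procedure

Let $\Omega=K^m\times Q$. For $z\in\{0,1\}^m\subseteq K^m$ and $b\in\{0,1\}$, consider the following procedure.

1. Draw $x',x''\in K^m$ and let $\gamma(\tau)=z+\tau x'+\tau^2x''$.
2. Draw $\tau_1,\dots,\tau_t\in K$. Stop without output unless both $(\tau_1,\dots,\tau_s)$ and $(\tau_{s+1},\dots,\tau_{2s})$ are spanning.
3. Draw $\nu_b$ and $\lambda\in L$. Then draw a uniform solution $(c_1,\dots,c_t)\in Q^t$ of $\sum_ic_i[\tau_i]=\lambda\nu_b$.
4. Output $X=\{(\gamma(\tau_i),\kappa c_i):1\le i\le t,\ \kappa\in L\setminus\{0\}\}$.

We draw $\nu_b$ by always choosing $u,v,\tau$ and one of five equally likely cases. The equation in step 3 always has $|Q|^t/|W|$ solutions. Hence all completed runs have the same probability $1/Z_0$, which does not depend on $z$ or $b$. Let $\mathcal H_{z,b}$ be the multiset of their outputs, and let $Z=Z_0/p^{t-1}$. Then
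$$R_{z,b}(S)=p^{t-1}\,\mathbb P[\text{a subset of $S$ is output}].$$
We have $|Q|^t=2^{O(t^6)}=2^{O(m^{12})}$, and all other choices, as well as $\Lambda$, range over smaller sets. Enumeration and Gaussian elimination therefore construct everything in the stated time.

Each output is *invariant*, that is, closed under multiplying second coordinates by nonzero scalars. Replacing $S$ by its largest invariant subset does not change $R_{z,b}(S)$. So we consider only invariant $S$. For $x\in K^m$ and $\alpha\in Q^*$ put
$$\varphi_x(\alpha)=p\;\mathbb E_{c\in Q}[\mathbf 1_S(x,c)\,\psi(\alpha(c))].$$

Write $R^\gamma_b$ for $p^{t-1}$ times the probability, given $\gamma$, that a subset of $S$ is output. Thus $R_{z,b}(S)=\mathbb E_\gamma R_b^\gamma$. Let $\chi$ be the indicator that step 2 does not stop. Relative to the uniform distribution on $Q^t$, the solution drawn in step 3 has density
$$|W|\cdot\mathbf 1\Big[\sum_ic_i[\tau_i]=\lambda\nu_b\Big]=\sum_{g\in W^*}\psi(\lambda g(\nu_b))\prod_{i=1}^t\psi(g_{\tau_i}(c_i)).$$
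The mean of $\psi(\lambda g(\nu_b))$ over $\lambda$ and $\nu_b$ is $w_b(g)$. Multiplying by $\prod_i\mathbf 1_S(\gamma(\tau_i),c_i)$ and averaging gives
$$R_b^\gamma=\frac1p\sum_{g\in W^*}w_b(g)\,T(g),\qquad T(g)=\mathbb E_{\tau_1,\dots,\tau_t}\Big[\chi\prod_{i=1}^t\varphi_{\gamma(\tau_i)}(g_{\tau_i})\Big]. \tag{2}$$

### 6.2 Lower bound

*Proof of Proposition 3(a)* Choose a multilinear polynomial $P$ over $K$ with $\operatorname{Tr}P(z)=a(z)$ for all $z\in\{0,1\}^m$. Let
$$S=\{(x,c):c(P(x))=0\}.$$
For each $x$ this condition defines a hyperplane of $Q$, so $S$ is invariant and has density $1/p$. Also, $\varphi_x(\alpha)$ is $1$ if $\alpha$ is a multiple of $c\mapsto c(P(x))$, and $0$ otherwise. All terms of Eq. (2) are thus nonnegative.

Let $h=P\circ\gamma\in\Lambda$. Each of the $p$ multiples $g$ of $\mathrm{ev}_h$ has $w_b(g)\ge w_b(\mathrm{ev}_h)$ and, by Lemma 4, $T(g)=\mathbb E[\chi]\ge1-2p^{-t}$. Since $h(0)=P(z)$, Eq. (1) gives the claim. □

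### 6.3 Upper bound

*Proof of Proposition 3(b)* Put $\mu(x)=\mathbb P_c[(x,c)\in S]$. Its mean $\bar\mu$ is at most $1.5/p$. By definition and Parseval's identity,
$$|\varphi_x(\alpha)|\le\varphi_x(0)=p\mu(x)\le p,\qquad\sum_\alpha\varphi_x(\alpha)^2=p^2\mu(x). \tag{3}$$
Invariance gives $\varphi_x(\kappa\alpha)=\varphi_x(\alpha)$ for $\kappa\ne0$. For $\alpha\ne0$ it also shows that $\sigma_y=\mathbb P_c[(x,c)\in S\mid\alpha(c)=y]$ is the same for all $y\ne0$. Hence
$$|\varphi_x(\alpha)|=\Big|\sum_{y\in L}\psi(y)\sigma_y\Big|=|\sigma_0-\sigma_1|\le1\qquad(\alpha\ne0). \tag{4}$$

*Almost all curves see the density of $S$.* Call $\gamma$ *good* if $\mathbb E_\tau\,\mu(\gamma(\tau))\le1.6/p$. For distinct nonzero $\tau,\tau'$, the points $\gamma(\tau),\gamma(\tau')$ are independent and uniform. Therefore
$$\mathbb E_\gamma\big(\mathbb E_\tau\,\mu(\gamma(\tau))-\bar\mu\big)^2\le3/q,$$
and $\gamma$ is bad with probability at most $300p^2/q$. As $R_b^\gamma\le p^{t-1}$, bad curves contribute at most $1/p$ to $R_{z,b}(S)$.

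*A good curve has at most one large coefficient, up to scaling.* Fix a good $\gamma$ and put
$$\rho(g)=\mathbb E_\tau|\varphi_{\gamma(\tau)}(g_\tau)|.$$
Then $|T(g)|\le\rho(g)^t$ and $\rho(0)\le1.6$. Both $\rho$ and $w_b$ are unchanged by nonzero scalars. Choose generators $g^1,g^2,\dots$ of the one-dimensional subspaces of $W^*$, ordered so that $\rho_j=\rho(g^j)$ is nonincreasing. Lemma 4 and Eqs. (3) and (4) give $\rho_1\le1+p^{-7}$.

The first $p$ of these subspaces contain at most $p^2$ vectors in total. Apply Lemma 4 to their differences. For all but a $p^{-4}$ fraction of $\tau$, these vectors have pairwise distinct restrictions, and then Eq. (3) gives
$$\sum_{j\le p}\varphi_{\gamma(\tau)}(g^j_\tau)^2\le\frac{p^2\mu(\gamma(\tau))}{p-1}.$$
For the remaining $\tau$ the sum is at most $p^3$. Averaging over $\tau$ and using Cauchy–Schwarz, we obtain
$$\sum_{j\le p}\rho_j^2\le\frac{1.6\,p}{p-1}+\frac1p\le1.62 .$$
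In particular, $\rho_2\le0.9$, and $\rho_j\le\sqrt{1.62/p}\le p^{-1/3}$ for $j>p$.

*The other coefficients are negligible.* We split Eq. (2), including its factor $1/p$, into four parts.

- The term $g=0$ contributes at most $1.6^t/p=0.8^t$.
- The nonzero multiples of $g^1$ contribute at most $w_b(g^1)(1+p^{-7})^t$.
- The nonzero multiples of $g^2,\dots,g^p$ contribute at most $\sum_{j=2}^p\rho_j^t\le1.62\cdot0.9^{t-2}$.
- All remaining $g$ contribute at most $1/p$, as we now show.

The indicator $\chi$ depends only on the first $2s$ points. For a remaining $g$, averaging over the other $6s$ points gives
$$|T(g)|\le p^{-2s}\;\mathbb E\Big[\chi\prod_{i=1}^{2s}|\varphi_{\gamma(\tau_i)}(g_{\tau_i})|\Big].$$
When $\chi=1$, a functional is determined by its first $s$ restrictions. So Eq. (3) yields
$$\sum_{g\in W^*}\prod_{i=1}^s\varphi_{\gamma(\tau_i)}(g_{\tau_i})^2\le\prod_{i=1}^s\sum_{\alpha\in Q^*}\varphi_{\gamma(\tau_i)}(\alpha)^2\le p^{2s}.$$
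The same holds for the next $s$ points. By Cauchy–Schwarz, the remaining $|T(g)|$ sum to at most $1$, as required.

Altogether, $R_b^\gamma\le w_b(g^1)+O(0.9^t)$ for every good $\gamma$. The nonzero functional $g^1$ depends on $S$ and $\gamma$, but not on $b$. Define $a_z$ by drawing $\gamma$ and then the bit that Lemma 5 assigns to $g^1$, with $a_z=0$ if $\gamma$ is bad. Averaging over $\gamma$ proves (b). □

## 7 Conclusion

### 7.1 Summary and discussion

We derived the inapproximability theorem of [5] from the NP-completeness of maximum cut alone. The exponent is $1/20$, and it suffices to assume that NP has no randomized quasi-polynomial algorithms.

The step that makes PCPs unnecessary is Eq. (4). Enlarging $S$ by half cannot raise the leading coefficient noticeably above its intended value. All other coefficients disappear in the $t$-th power. A constant gap in the size of the union thus comes from a gap of a single edge in the cut.

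### 7.2 Directions for future research

The reduction is randomized and quasi-polynomial, so it does not establish NP-hardness. It also uses the exactness of the frequency threshold and creates no constant gap in the number of transactions. For this reason it does not reprove Khot's theorem on balanced bipartite cliques. It would be interesting to remove either limitation with similarly elementary tools.

## References

1. Austrin P, Khot S (2014) A simple deterministic reduction for the gap minimum distance of code problem. IEEE Trans Inf Theory 60(10)
2. Berman P, Schnitger G (1992) On the complexity of approximating the independent set problem. Inf Comput 96(1)
3. Bhattiprolu V, Guruswami V, Lee E, Ren X (2025) Inapproximability of finding sparse vectors in codes, subspaces, and lattices. arXiv:2410.02636
4. Boley M (2007) On approximating minimum infrequent and maximum frequent sets. In: Discovery Science
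5. Boley M, Grosskreutz H (2009) Approximating the number of frequent sets in dense data. Knowl Inf Syst 21(1):65–89
6. Bonnet É (2026) Constant-factor hardness of treewidth and related parameters. arXiv:2612.04558
7. Garey MR, Johnson DS, Stockmeyer L (1976) Some simplified NP-complete graph problems. Theor Comput Sci 1(3):237–267
8. Gemmell P, Sudan M (1992) Highly resilient correctors for polynomials. Inf Process Lett 43(4)
9. Hair IM, Sahai A (2026) Deterministic hardness of approximation for SVP in all finite $\ell_p$ norms. arXiv:2604.01451
10. Khot S (2006) Ruling out PTAS for graph min-bisection, dense k-subgraph, and bipartite clique. SIAM J Comput 36(4):1025–1071
11. Khot S, Saket R (2016) Hardness of bipartite expansion. In: ESA 2016, LIPIcs 57, 55:1–55:17
12. Lin B (2018) The parameterized complexity of the k-biclique problem. J ACM 65(5)
13. OpenAI (2026) Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math
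14. Rashkovits S (2026) Constant-factor hardness for densest k-subgraph from a weighted cut gap. arXiv:2612.14509
15. Xavier EC (2012) A note on a maximum k-subset intersection problem. Inf Process Lett 112(12)
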